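\documentclass[12pt]{article}
\usepackage{times}
\usepackage{amsmath,amsfonts,bm,amsthm,amssymb}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Avar}{\mathrm{Avar}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Xb}{\bar{\mathbf{X}}}
\newcommand{\Xc}{\breve{\mathbf{X}}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\bm{\beta}}
\newcommand{\de}{\bm{\delta}}
\newcommand{\te}{\bm{\theta}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\hmu}{\hat{\bm{\mu}}}
\newcommand{\OX}{\bm{\Omega}_{\mathbf{X}}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\pto}{\overset{p}{\rightarrow}}

\begin{document}

\title{A Short Proof of the Efficiency of Separate Regression Adjustment
Under Random Assignment}
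\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Negi and Wooldridge proved that, with any number of randomized treatment
levels, separate regression adjustment estimates the vector of potential
outcome means at least as efficiently as subsample means or pooled regression
adjustment. We prove this by symmetry. Rotating the covariates among the units,
with the projection errors left in place, changes no first or second moment.
Averaging either competitor over the rotations gives separate regression
adjustment, once slopes are set at their probability limits, and averaging
cannot increase variance. The ranking is obtained without influence functions
and without evaluating the variance of any estimator. Only finite second
moments are needed. We also recover the formulas for the efficiency gains and
the ranking for correctly specified nonlinear adjustment.
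\end{abstract}

\section{Introduction}

In a randomized experiment, each potential outcome (PO) mean can be estimated
by the average outcome in the corresponding treatment group. Covariates offer a
way to improve on these subsample means (SM), although adding them to a single
pooled regression can reduce precision [\citet{freedman2008}]. The remedy is to
run one regression per group. \citet{nw2020}, NW hereafter, show that with
$G\geq 2$ treatment levels this separate regression adjustment (SRA) has an
asymptotic variance matrix no larger than that of SM (their Theorem 1) or of
pooled regression adjustment, PRA (their Theorem 2). The conditional means need
not be linear.

In this paper we give a simpler proof of both theorems. Write each outcome as
its linear projection on the covariates plus an error. Place the units in a
circle and pass the covariates around it, while each unit keeps its treatment
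and its error. Because covariates and errors are uncorrelated, every rotated
sample has the same means, variances, and covariances as the original one. Over
a full turn each unit holds every covariate vector once, so averaging SM over
the rotations replaces each group's covariate mean by the overall mean. The
result is SRA with population slopes. Being an average of copies of SM, all
with the same variance, it cannot have a larger variance than SM. The same
argument applies to PRA, and Slutsky's theorem takes care of the estimated
slopes.

\textbf{Related Literature:}
For two treatment levels, the ranking is in \citet{yang2001},
\citet{tsiatis2008}, \citet{lin2013}, and \citet{nw2021}. The proofs we know,
for two or more levels, take one of two routes. The first computes the
asymptotic variances and compares them. NW derive an asymptotic representation
for each estimator, factor the difference between SM and SRA using a Kronecker
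product, and apply the Cauchy--Schwarz inequality. The closest work to ours,
\citet[Theorem 1]{ye2023}, treats the three estimators as members of one family
indexed by slopes, as we do. They derive the variance matrix of a general
member and show that SRA is optimal by a separate matrix inequality (their
Lemma 1). \citet{reluga2022} simplify the two-level case using sandwich
formulas and fourth moments.

The second route is projection. One obtains the influence functions
[\citet{tsiatis2008}, \citet{zhang2008}] or the randomization covariances
[\citet{li2017}, \citet{zhao2023}] and checks that the optimal estimator is
uncorrelated with its difference from each competitor. NW compare SRA with PRA
in this way. This is the shorter of the two routes, and our saving over it is
correspondingly smaller. It consists in dropping both of those steps: we
compare the estimators themselves, at a fixed sample size and a fixed
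assignment, and evaluate no covariance between them. The assignment
probabilities do not enter the comparison, and the Pythagorean identity of the
projection approach comes out as a by-product.

Our contribution is the proof; the efficiency results are known. Reducing
variance by averaging over permutations goes back to \citet{halmos1946}, and
re-pairing residuals with regressors is familiar from the permutation tests of
\citet{freedmanlane1983}. We have not seen these devices used to rank
regression adjustment estimators. NW explain their theorem informally by noting
that the overall covariate mean is more precise than a group mean, and the
rotation turns that explanation into a proof.

Section \ref{framework} states the assumptions, and section \ref{linear} puts
the three estimators in a common form. Section \ref{ranking} ranks them.
Section \ref{nonlin} deduces the nonlinear result, and section
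\ref{conclusion} concludes. The lemmas and theorems are proved in Appendix
\ref{proofs}.

\section{Framework and Assumptions}\label{framework}

A unit has potential outcomes $Y(1),\ldots,Y(G)$ and a $1\times K$ covariate
vector $\X$, all with finite second moments. The target is
$\bmu=(\mu_1,\ldots,\mu_G)'$, where $\mu_g=\E[Y(g)]$. Exactly one of the
indicators in $\mathbf{W}=(W_1,\ldots,W_G)$ equals one, and under the stable
unit treatment value assumption the observed outcome is $Y=\sum_g W_gY(g)$. Let
$\bmu_{\X}=\E(\X)$, and let $\OX=\V(\X)$ be nonsingular, so that the regression
slopes are identified. The linear projections are
\begin{equation}\label{lp}
Y(g)=\alpha_g+\X\be_g+U(g),\qquad \E[U(g)]=0,\quad \E[\X'U(g)]=\mathbf{0}.
\end{equation}
These are definitions and do not restrict $\E[Y(g)|\X]$. The two assumptions
are those of NW.

\begin{assumption}[\textbf{Random Assignment}]\label{assignment}
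$\mathbf{W}$ is independent of $[Y(1),\ldots,Y(G),\X]$, and every
$\rho_g=\mathbb{P}(W_g=1)$ is positive.
\end{assumption}

\begin{assumption}[\textbf{Random Sampling}]\label{sampling}
The vectors $[\mathbf{W}_i,Y_i(1),\ldots,Y_i(G),\X_i]$, $i=1,\ldots,N$, are
i.i.d.\ draws from the population.
\end{assumption}

Write $\cW=(\mathbf{W}_1,\ldots,\mathbf{W}_N)$, $N_g=\sum_iW_{ig}$, and
$\hat\rho_g=N_g/N$. We use only two consequences of the assumptions:
\begin{itemize}
\item[(a)] given $\cW$, the vectors $[Y_i(1),\ldots,Y_i(G),\X_i]$ are still
i.i.d.\ draws from the population;
\item[(b)] $\hat\rho_g\pto\rho_g>0$ for every $g$.
\end{itemize}
Both also hold when a random sample is completely randomized into groups of
fixed sizes with positive limiting shares. The proofs therefore cover that
design too, which NW raise in their section 2.1 and which is included in
\citet[Theorem 3]{ye2023}.

\section{Three Linear Estimators in One Form}\label{linear}

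Let $\bar Y_g$ and $\Xb_g$ be the averages in group $g$, and let $\Xb$ be the
average over all units. For slopes $\bb=(\bb_1,\ldots,\bb_G)$, define the
$G\times1$ vector $\hmu(\bb)$ by
\begin{equation}\label{family}
\hat\mu_g(\bb)=\bar Y_g-(\Xb_g-\Xb)\bb_g .
\end{equation}
By (a), (b), and the law of large numbers,
\begin{align*}
\mathbf{S}_g&\equiv N_g^{-1}\sum_{i}W_{ig}(\X_i-\Xb_g)'(\X_i-\Xb_g)\pto\OX,\\
\mathbf{c}_g&\equiv N_g^{-1}\sum_{i}W_{ig}(\X_i-\Xb_g)'Y_i\pto\OX\be_g .
\end{align*}
The probability that some group is empty or some $\mathbf{S}_g$ is singular
tends to zero, so it does not matter how undefined quantities are filled in on
that event.

\subsection{\textit{Subsample Means and Separate RA}}

The SM estimator is $\hmu_{SM}=\hmu(\mathbf{0})$. For SRA, the regression of
$Y_i$ on $1,\X_i$ within group $g$ has slope
$\hat\be_g=\mathbf{S}_g^{-1}\mathbf{c}_g$ and intercept
$\hat\alpha_g=\bar Y_g-\Xb_g\hat\be_g$, and $\mu_g$ is estimated by
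$\hat\alpha_g+\Xb\hat\be_g$. Hence
\[
\hmu_{SRA}=\hmu(\hat\be),\qquad
\hat\be=(\hat\be_1,\ldots,\hat\be_G)\pto\be\equiv(\be_1,\ldots,\be_G).
\]

\subsection{\textit{Pooled RA}}

PRA regresses $Y_i$ on $\mathbf{W}_i$ and $\X_i-\Xb$ and reports the
coefficients on $\mathbf{W}_i$. Call the common slope $\check\be$. The normal
equation for $W_{ig}$ says that its coefficient is
$\bar Y_g-(\Xb_g-\Xb)\check\be$, and partialling out the indicators gives
$\check\be$. Hence
\[
\hmu_{PRA}=\hmu(\check\be,\ldots,\check\be),\qquad
\check\be=\Big(\sum_g\hat\rho_g\mathbf{S}_g\Big)^{-1}\sum_g\hat\rho_g\mathbf{c}_g
\pto\bar\be\equiv\sum_g\rho_g\be_g .
\]

\section{Ranking the Asymptotic Variances}\label{ranking}

\subsection{\textit{Comparing Estimators with Fixed Slopes}}

With nonrandom slopes, the ranking holds exactly in every sample size.

\begin{lemma}[Optimality of the projection slopes]\label{rotation}
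Under Assumptions \ref{assignment} and \ref{sampling}, for every nonrandom
$\bb$ and every assignment with no empty group,
\[
\V[\hmu(\bb)\,|\,\cW]-\V[\hmu(\be)\,|\,\cW]
\]
is positive semi-definite (PSD).
\end{lemma}

Appendix \ref{proofs} gives the proof, but the whole idea is visible with two
units, one in each of two groups. Consider
\[
\begin{pmatrix}\alpha_1+\X_1\be_1+U_1(1)\\ \alpha_2+\X_2\be_2+U_2(2)\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}\alpha_1+\X_2\be_1+U_1(1)\\ \alpha_2+\X_1\be_2+U_2(2)\end{pmatrix}.
\]
The first vector is SM, and the second is SM with the covariates exchanged.
Their distributions can differ, under heteroskedasticity for example. Their
variance matrices are equal, because an error is just as uncorrelated with its
own unit's covariates as with the other unit's. Their average has $\Xb$ in both
rows, and so it is $\hmu(\be)$.

\subsection{\textit{Comparing Separate RA to SM and Pooled RA}}

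A routine limit carries the inequality over to estimated slopes. No rate of
convergence is required of them.

\begin{lemma}[Estimated slopes]\label{limit}
Under Assumptions \ref{assignment} and \ref{sampling}, if $\hat\bb\pto\bb$ with
$\bb$ nonrandom, then $\sqrt N[\hmu(\hat\bb)-\bmu]$ is asymptotically normal
with mean zero and variance $\operatorname{plim}N\,\V[\hmu(\bb)\,|\,\cW]$.
\end{lemma}

\begin{theorem}[Efficiency of SRA relative to SM and PRA]\label{main}
Under Assumptions \ref{assignment} and \ref{sampling}, let $\hmu$ be
$\hmu_{SM}$, $\hmu_{PRA}$, or any other $\hmu(\hat\bb)$ whose slopes have a
nonrandom probability limit $\bb$. Then
\[
\bm{\Delta}\equiv\Avar\big[\sqrt N(\hmu-\bmu)\big]
-\Avar\big[\sqrt N(\hmu_{SRA}-\bmu)\big]
\]
is PSD. With $\de_g=\be_g-\bb_g$, its elements are
\begin{equation}\label{gain}
\Delta_{gh}=\left(\frac{1[g=h]}{\rho_g}-1\right)\de_g'\OX\de_h .
\end{equation}
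\end{theorem}

Both results are proved in Appendix \ref{proofs}. Formula \eqref{gain} plays no
part in the ranking. We include it because Theorems 1 and 2 of NW also state
the size of the gain. With $\dot\X=\X-\bmu_{\X}$, they use vectors
$\mathbf{L}$, $\mathbf{K}$, and $\mathbf{F}$ whose $g$-th elements are
\[
W_g\dot\X\be_g/\rho_g,\qquad \dot\X\be_g,\qquad
(W_g/\rho_g-1)\dot\X(\be_g-\bar\be),
\]
and write $\bm{\Omega}_{\mathbf{L}}=\E(\mathbf{L}\mathbf{L}')$, and so on. Since
$\mathbf{W}$ is independent of $\X$ and $\E(W_gW_h)=1[g=h]\rho_g$, the matrix
\eqref{gain} is $\bm{\Omega}_{\mathbf{L}}-\bm{\Omega}_{\mathbf{K}}$ for SM
($\bb_g=\mathbf{0}$) and $\bm{\Omega}_{\mathbf{F}}$ for PRA ($\bb_g=\bar\be$).
These are their two expressions.

The diagonal of \eqref{gain} shows that $\bm{\Delta}=\mathbf{0}$ if and only if
$\bb=\be$. Thus SM matches SRA exactly when all projection slopes are zero, and
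PRA does exactly when they are all equal. By the delta method, the weak ranking
extends to every differentiable function of $\bmu$.

\section{Nonlinear Regression Adjustment}\label{nonlin}

Theorem 3 of NW needs no new variance comparison. Let $\Xc=(1,\X)$ and let
$m(\cdot)$ be a continuously differentiable mean function. Nonlinear SRA
estimates $\mu_g$ by $\tilde\mu_g=N^{-1}\sum_im(\Xc_i\hat\te_g)$, where
$\hat\te_g$ is the quasi-maximum likelihood estimator from group $g$ in a linear
exponential family with canonical link. The first order condition for the
intercept is
\begin{equation}\label{foc}
\sum_{i=1}^NW_{ig}\big[Y_i-m(\Xc_i\hat\te_g)\big]=0 .
\end{equation}
We spell out the usual regularity conditions, which NW leave implicit:
$\hat\te_g-\te_g^*=O_p(N^{-1/2})$, and
$\E\sup_{\te}\|\nabla_{\te}m(\Xc\te)\|<\infty$, where the supremum is over some
closed ball centered at $\te_g^*$.

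\begin{theorem}[Efficiency of nonlinear SRA relative to SM]\label{nonlinear}
Suppose Assumptions \ref{assignment} and \ref{sampling} and these regularity
conditions hold, and $\E[Y(g)|\X]=m(\Xc\te_g^*)$ for every $g$. Then
\[
\Avar\big[\sqrt N(\hmu_{SM}-\bmu)\big]-\Avar\big[\sqrt N(\tilde\bmu-\bmu)\big]
\]
is PSD.
\end{theorem}

The proof, in Appendix \ref{proofs}, uses the $G$ conditional means as the
covariates in Lemma \ref{rotation}. The step that removes the estimation error
by means of \eqref{foc} is standard; see \citet{guo2023} and
\citet{bannick2023}.

\section{Conclusion}\label{conclusion}

With slopes at their probability limits, SRA is the average of SM, and also of
PRA, over rotations of the covariates that preserve first and second moments.
Its efficiency follows from convexity, for all linear combinations of the PO
means at once and for any number of treatment levels. The exact inequality
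concerns population slopes only. With estimated slopes the ranking is a
first-order one, and \citet{kelley2026} show that second-order terms can favor
pooling.

\begin{thebibliography}{99}

\bibitem[Bannick et~al.(2023)]{bannick2023}
Bannick, M.~S., J.~Shao, J.~Liu, Y.~Du, Y.~Yi, and T.~Ye (2023): ``A General
Form of Covariate Adjustment in Randomized Clinical Trials,'' arXiv:2306.10213.

\bibitem[Freedman(2008)]{freedman2008}
Freedman, D.~A. (2008): ``On Regression Adjustments in Experiments with Several
Treatments,'' \emph{Annals of Applied Statistics}, 2, 176--196.

\bibitem[Freedman and Lane(1983)]{freedmanlane1983}
Freedman, D. and D.~Lane (1983): ``A Nonstochastic Interpretation of Reported
Significance Levels,'' \emph{Journal of Business \& Economic Statistics}, 1,
292--298.

\bibitem[Guo and Basse(2023)]{guo2023}
Guo, K. and G.~Basse (2023): ``The Generalized Oaxaca-Blinder Estimator,''
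\emph{Journal of the American Statistical Association}, 118, 524--536.

\bibitem[Halmos(1946)]{halmos1946}
Halmos, P.~R. (1946): ``The Theory of Unbiased Estimation,'' \emph{Annals of
Mathematical Statistics}, 17, 34--43.

\bibitem[Kelley and Wager(2026)]{kelley2026}
Kelley, A. and S.~Wager (2026): ``Higher-Order Asymptotics of
Regression-Adjusted Estimators in Randomized Trials,'' arXiv:2610.32023.

\bibitem[Li and Ding(2017)]{li2017}
Li, X. and P.~Ding (2017): ``General Forms of Finite Population Central Limit
Theorems with Applications to Causal Inference,'' \emph{Journal of the American
Statistical Association}, 112, 1759--1769.

\bibitem[Lin(2013)]{lin2013}
Lin, W. (2013): ``Agnostic Notes on Regression Adjustments to Experimental
Data: Reexamining Freedman's Critique,'' \emph{Annals of Applied Statistics},
7, 295--318.

\bibitem[Negi and Wooldridge(2020)]{nw2020}
Negi, A. and J.~M. Wooldridge (2020): ``Robust and Efficient Estimation of
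Potential Outcome Means Under Random Assignment,'' arXiv:2010.01800. Theorem
and section numbers refer to the revised version.

\bibitem[Negi and Wooldridge(2021)]{nw2021}
Negi, A. and J.~M. Wooldridge (2021): ``Revisiting Regression Adjustment in
Experiments with Heterogeneous Treatment Effects,'' \emph{Econometric Reviews},
40, 504--534.

\bibitem[Newey and McFadden(1994)]{newey1994}
Newey, W.~K. and D.~McFadden (1994): ``Large Sample Estimation and Hypothesis
Testing,'' in \emph{Handbook of Econometrics}, vol.~4, Elsevier, 2111--2245.

\bibitem[Reluga et~al.(2022)]{reluga2022}
Reluga, K., T.~Ye, and Q.~Zhao (2022): ``A Unified Analysis of Regression
Adjustment in Randomized Experiments,'' arXiv:2210.04360.

\bibitem[Tsiatis et~al.(2008)]{tsiatis2008}
Tsiatis, A.~A., M.~Davidian, M.~Zhang, and X.~Lu (2008): ``Covariate Adjustment
for Two-Sample Treatment Comparisons in Randomized Clinical Trials: A
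Principled yet Flexible Approach,'' \emph{Statistics in Medicine}, 27,
4658--4677.

\bibitem[Yang and Tsiatis(2001)]{yang2001}
Yang, L. and A.~A. Tsiatis (2001): ``Efficiency Study of Estimators for a
Treatment Effect in a Pretest--Posttest Trial,'' \emph{The American
Statistician}, 55, 314--321.

\bibitem[Ye et~al.(2023)]{ye2023}
Ye, T., J.~Shao, Y.~Yi, and Q.~Zhao (2023): ``Toward Better Practice of
Covariate Adjustment in Analyzing Randomized Clinical Trials,'' \emph{Journal
of the American Statistical Association}, 118, 2370--2382. Numbering as in
arXiv:2009.11828.

\bibitem[Zhang et~al.(2008)]{zhang2008}
Zhang, M., A.~A. Tsiatis, and M.~Davidian (2008): ``Improving Efficiency of
Inferences in Randomized Clinical Trials Using Auxiliary Covariates,''
\emph{Biometrics}, 64, 707--715.

\bibitem[Zhao and Ding(2023)]{zhao2023}
Zhao, A. and P.~Ding (2023): ``Covariate Adjustment in Multiarmed, Possibly
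Factorial Experiments,'' \emph{Journal of the Royal Statistical Society, Series
B}, 85, 1--23.

\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{Proofs}\label{proofs}

\begin{proof}[Lemma \ref{rotation}]
All moments are conditional on $\cW$. Let $U_i=\sum_gW_{ig}U_i(g)$, with group
averages $\bar U_g$. Substituting \eqref{lp} into \eqref{family} gives
\begin{equation}\label{split}
\hat\mu_g(\bb)=\underbrace{\alpha_g+\Xb\be_g+\bar U_g}_{\hat\mu_g(\be)}
+(\Xb_g-\Xb)(\be_g-\bb_g).
\end{equation}
For $s=0,\ldots,N-1$, let $\T_s$ be the vector obtained from the right side by
replacing every $\X_i$ with $\X_{i+s}$ (indices modulo $N$) and leaving the
$U_i$ in place.

By (a) and \eqref{lp}, $\X_1,\ldots,\X_N,U_1,\ldots,U_N$ are uncorrelated with
one another, and the $\X_i$ are identically distributed. So the replacement
changes no first or second moment of this list. Since \eqref{split} is affine
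in the list, every $\T_s$ has the same mean and variance as $\T_0=\hmu(\bb)$.

The replacement leaves $\Xb$ and $\bar U_g$ unchanged. As $s$ varies, each
position receives each covariate vector once, so the $N$ versions of $\Xb_g$
average to $\Xb$. Hence $N^{-1}\sum_s\T_s=\hmu(\be)$. By convexity of the
square, for every $G\times 1$ vector $\mathbf{a}$,
\[
\V[\mathbf{a}'\hmu(\be)]\leq N^{-1}\sum_s\V(\mathbf{a}'\T_s)
=\V[\mathbf{a}'\hmu(\bb)].\qedhere
\]
\end{proof}

\begin{proof}[Lemma \ref{limit}]
Stack the vectors $\sqrt{N_g}\,(\bar Y_g-\mu_g,\ \Xb_g-\bmu_{\X})'$,
$g=1,\ldots,G$, into $\mathbf{Z}_N$. By (a), given an assignment with no empty
group they are normalized sums from $G$ independent i.i.d.\ samples. So
$\V(\mathbf{Z}_N|\cW)$ is a fixed matrix $\bm{\Sigma}$, and by (b) and the
central limit theorem $\mathbf{Z}_N$ converges in distribution to
$\mathcal{N}(\mathbf{0},\bm{\Sigma})$.\footnote{The conditional characteristic
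function is a product of $G$ factors. The $g$-th depends on $\cW$ only through
$N_g$ and tends to its normal limit as $N_g\to\infty$. Since $N_g\pto\infty$,
bounded convergence removes the conditioning.}
Because $\Xb=\sum_h\hat\rho_h\Xb_h$,
\[
\hat\mu_g(\bb)-\mu_g=(\bar Y_g-\mu_g)-(\Xb_g-\bmu_{\X})\bb_g
+\sum_h\hat\rho_h(\Xb_h-\bmu_{\X})\bb_g .
\]
Thus $\sqrt N[\hmu(\bb)-\bmu]=\mathbf{A}(\hat{\bm{\rho}},\bb)\mathbf{Z}_N$
identically in $\bb$, for a matrix function $\mathbf{A}$ that does not depend
on $N$ and is continuous where the shares are positive. Put
$\mathbf{A}_0=\mathbf{A}(\bm{\rho},\bb)$. By Slutsky's theorem,
$\mathbf{A}(\hat{\bm{\rho}},\hat\bb)\mathbf{Z}_N$ converges in distribution to
$\mathcal{N}(\mathbf{0},\mathbf{A}_0\bm{\Sigma}\mathbf{A}_0')$, while
\[
N\,\V[\hmu(\bb)\,|\,\cW]
=\mathbf{A}(\hat{\bm{\rho}},\bb)\,\bm{\Sigma}\,\mathbf{A}(\hat{\bm{\rho}},\bb)'
\pto\mathbf{A}_0\bm{\Sigma}\mathbf{A}_0'.\qedhere
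\]
\end{proof}

\begin{proof}[Theorem \ref{main}]
By section \ref{linear} and Lemma \ref{limit}, $\bm{\Delta}$ is the probability
limit of $N$ times the PSD matrix in Lemma \ref{rotation}, so it is PSD. This
completes the ranking.

To obtain \eqref{gain}, keep the remainder in the convexity step. With
$\mathbf{D}_s=\T_s-\hmu(\be)$ we have $\sum_s\mathbf{D}_s=\mathbf{0}$, and so,
conditionally on $\cW$,
\[
\V[\hmu(\bb)]=N^{-1}\sum_s\V[\hmu(\be)+\mathbf{D}_s]
=\V[\hmu(\be)]+N^{-1}\sum_s\V(\mathbf{D}_s).
\]
By \eqref{split}, each $\mathbf{D}_s$ has the distribution of $\mathbf{D}_0$,
whose $g$-th element is $(\Xb_g-\Xb)\de_g$. The $\Xb_g$ are independent with
variances $\OX/N_g$, and $\mathbb{C}(\Xb_g,\Xb)=\V(\Xb)=\OX/N$. The $(g,h)$
element of $N\,\V(\mathbf{D}_0)$ is therefore
$(1[g=h]/\hat\rho_g-1)\,\de_g'\OX\de_h$, which converges in probability to
\eqref{gain}.
\end{proof}

\begin{proof}[Theorem \ref{nonlinear}]
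Define
\[
d_g(\te)=N_g^{-1}\sum_iW_{ig}m(\Xc_i\te)-N^{-1}\sum_im(\Xc_i\te),
\]
so that $\tilde\mu_g=\bar Y_g-d_g(\hat\te_g)$ by \eqref{foc}. The uniform law of
large numbers states that i.i.d.\ averages of a function that is continuous in
a parameter on a compact set, and has an integrable envelope, converge in
probability to its expectation uniformly on that set
[\citet[Lemma 2.4]{newey1994}]. By (a) and (b), the two averages in
$\nabla d_g$ therefore have the same uniform limit on the ball around
$\te_g^*$. The mean value theorem gives
$d_g(\hat\te_g)-d_g(\te_g^*)=o_p(1)O_p(N^{-1/2})$, and so
\[
\tilde\mu_g=\bar Y_g-d_g(\te_g^*)+o_p(N^{-1/2}).
\]
Now replace $\X$ by $[m(\Xc\te_1^*),\ldots,m(\Xc\te_G^*)]$, which has finite
second moments by Jensen's inequality. Under correct specification, \eqref{lp}
holds for these covariates with $\alpha_g=0$ and $\be_g$ the $g$-th unit
vector. For this choice, $\bar Y_g-d_g(\te_g^*)=\hat\mu_g(\be)$ and
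$\hmu_{SM}=\hmu(\mathbf{0})$. The proofs of Lemmas \ref{rotation} and
\ref{limit} do not use the invertibility of $\OX$, so both apply, and together
they give the result.
\end{proof}

\end{document}
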